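\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Iterated Feedback Perturbations, Admissibility and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether successive feedback perturbations of a semigroup generator on a fixed state space can be replaced by a single one. For $L^1$-well-posed loops they can. For $1<p<\infty$ and every $n$, we give $n$ scalar regular loops for the transport equation which cannot be replaced by fewer $L^p$-well-posed loops. For groups on Hilbert spaces, with Hilbert space valued $L^2$ signals, we prove a dichotomy governed by an explicit sparseness condition on the frequencies. If it holds, every admissible triple is regular and any number of loops reduces to one. If it fails, a scalar regular loop of arbitrarily small gain can destroy admissibility, and every countable connected graph embeds isometrically in the set of perturbed generators, with distance measured by the least number of loops. Beam, wave and Schr\"odinger equations serve as examples.
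\end{abstract}

\section{Introduction}

Control and observation on the boundary lead to unbounded operators, for which the well-posed linear systems of Salamon \cite{Sa} and Weiss \cite{We1} provide a common framework. A central result of this theory is that an admissible feedback turns a well-posed system into another one \cite{We2,St}. Read as a statement about generators, this is the Weiss--Staffans perturbation theorem. It unifies perturbations of Miyadera--Voigt and Desch--Schappacher type and covers many changes of boundary conditions \cite{ABE,HMR}; see \cite{EJZ} for a recent use of feedback in boundary control.

Several authors have studied what happens to further operators $\Delta B$ and $\Delta C$ when a loop around $(A,B,C)$ is closed. Hadd \cite{Ha} and Hadd and Idrissi \cite{HI} proved that admissibility survives when the perturbation is unbounded only on the same side as the operator in question. Mei and Peng \cite{MP0} treated perturbations which are unbounded on the opposite side. In \cite{MP} they allowed a general regular loop and obtained invariance of admissibility and regularity and, for small gains, of exact controllability and exact observability. Their hypothesis is regularity of the {\it cross triples} $(A,\Delta B,C)$ and $(A,B,\Delta C)$. In general, admissibility alone does not even make a triple well-posed \cite{CW}. In the positive direction, Guo and Luo \cite{GL} derived regularity from admissibility for scalar collocated second order systems whose frequency gaps grow like a power of the frequency.

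When the cross triples of two loops are well-posed, the loops are two channels of one system, and a second application of the feedback theorem gives nothing new. The hypothesis of \cite{MP} therefore raises a question which we have not found in the literature: {\it is a feedback perturbation of a feedback perturbation of $A$ again a feedback perturbation of $A$? If not, how many loops may be needed?}

Our purpose is to answer this question. Section 2 defines the least number $d(A,A')$ of $L^p$-well-posed loops leading from $A$ to $A'$, for a fixed $p$, and collects the tools. Section 3 contains the results. We first show that each additional loop costs at most one logarithm in two estimates comparing $A$ with $A'$ (Theorem \ref{log}). For $1<p<\infty$ this loss is attained and $d$ takes all finite values, whereas for $p=1$ one loop always suffices (Theorem \ref{banach}). We then consider an arbitrary group on a Hilbert space, with $p=2$ and Hilbert signal spaces. Its frequencies can be rounded to a set $E\subset\mathbb Z$, and the answer is decided by the condition
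\begin{equation}\label{sparse}
\sup_{\xi\in\mathbb R}\ \sum_{m\in E}\frac1{1+|m-\xi|}<\infty .
\end{equation}
By Theorem \ref{main}, this condition is necessary and sufficient for loops to merge, for all admissible triples to be regular, and for all admissible observation operators to survive all regular loops. When it fails, the path metric of every countable connected graph is realized by $d$. We end with the beam, wave and Schr\"odinger equations, which are also the equations considered in \cite{MP}.

\section{Preliminaries}

All spaces are complex Banach spaces, the state space $X$ is nonzero, and $p\in[1,\infty)$ is fixed. We write $\jb r=1+|r|$. The letter $M$ denotes positive constants which may change from line to line.

We use the notation of \cite{MP}. A well-posed system $(T,\Phi,\Psi,F)$ consists of a semigroup, input maps, output maps and input-output maps, the last three taken on $L^p(0,t)$. Its generating operators are $A,B,C$, and $C^A_\Lambda x=\lim_{\lambda\to+\infty}C\lambda R(\lambda,A)x$ whenever the limit exists. A triple $(A,B,C)$ is {\it admissible} if $B$ and $C$ are $p$-admissible for $A$. It is {\it well-posed} (or {\it regular}) if it generates such a system.

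\begin{definition}
A loop from $A$ to $A'$ is a well-posed system on $(X,U,U)$, for some space $U$, with semigroup generator $A$, such that $I$ is an admissible feedback operator and $A'$ generates the closed-loop semigroup. It is scalar if $U=\mathbb C$. We denote by $d(A,A')$ the least $n$ for which there are generators $A=A_0,A_1,\dots,A_n=A'$ with a loop from each $A_{j-1}$ to $A_j$. The feedback class of $A$ is $\mathcal F(A)=\{A':d(A,A')<\infty\}$.
\end{definition}

The closed-loop semigroup satisfies
\begin{equation}\label{closed}
T'(t)=T(t)+\Phi(t)\Psi'(t)=T(t)+\Phi'(t)\Psi(t),
\end{equation}
where $\Phi'=\Phi(I-F)^{-1}$ and $\Psi'=(I-F)^{-1}\Psi$ are input and output maps for $T'$. Any admissible feedback operator $K$ gives a loop, after $K$ is absorbed in the output. If $K_1$ and $K_2$ are admissible for $\Sigma$, then $K_2-K_1$ is admissible for the closed-loop system $\Sigma^{K_1}$ and turns it into $\Sigma^{K_2}$; see \cite{We2} and \cite[Section 7.1]{St}. In particular loops can be reversed, so $d$ is a metric on $\mathcal F(A)$.

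\begin{lemma}\label{merge}
Let $(A,B_j,C_j)$ generate a loop from $A$ to $A_j$, $j=1,2$. If $(A,B_1,C_2)$ and $(A,B_2,C_1)$ are well-posed, then $d(A_1,A_2)\le1$.
\end{lemma}
\begin{proof}
As in \cite{MP}, the four triples form one system on $(X,U_1\times U_2,U_1\times U_2)$. The operators $K_1=\mathrm{diag}(I,0)$ and $K_2=\mathrm{diag}(0,I)$ are admissible, because $I-FK_j$ is block triangular with invertible diagonal. They give the generators $A_1$ and $A_2$, so $K_2-K_1$ leads from $A_1$ to $A_2$.
\end{proof}

By the {\it Hilbert setting} we mean that $p=2$ and that all spaces, including those allowed in the definition of $d$, are Hilbert spaces. In this setting the following facts hold \cite{CW,We1,We2}. The transfer functions of an admissible triple are the solutions of
\begin{equation}\label{transfer}
G(s)-G(z)=(z-s)CR(s,A)R(z,A_{-1})B .
\end{equation}
The triple is well-posed if and only if $G$ is bounded on a right half-plane, and regular if and only if, in addition, $G(\lambda)$ has a strong limit $D$ as $\lambda\to+\infty$. The feedback $I$ is admissible if and only if $(I-G)^{-1}$ exists and is bounded on a right half-plane. In that case
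\begin{equation}\label{res}
R(s,A')=R(s,A)+R(s,A_{-1})B(I-G(s))^{-1}CR(s,A).
\end{equation}
For a regular loop with $D=0$ we have $A'=(A_{-1}+BC^A_\Lambda)|_X$.

\begin{lemma}\label{bounded}
Let $P,P'\in L(X)$.

(i) If $d(A,A')\le1$, then $d(A+P,A'+P')\le1$. Consequently $d(A+P,A'+P)=d(A,A')$ for all generators $A,A'$.

(ii) In the Hilbert setting, replacing $A$ by $A+P$ does not affect admissibility, the $\Lambda$-extensions of admissible operators, or well-posedness and regularity of triples. If $(A,B,C,0)$ is a regular loop from $A$ to $A'$, then $(A+P,B,C,0)$ is one from $A+P$ to $A'+P$.
\end{lemma}
\begin{proof}
(i) The triple $(A,I,P)$ gives a loop from $A$ to $A+P$, and an admissible triple with bounded control or observation operator is well-posed. Apply Lemma \ref{merge} at $A$ and then at $A'$.

(ii) The invariance of $X_{-1}$ and of admissibility is standard \cite{TW}. For large $\mathrm{Re}\,s$, both $\|CR(s,A)\|$ and $\|R(s,A_{-1}+P)B\|$ are $O((\mathrm{Re}\,s)^{-1/2})$. The transfer function changes by $CR(s,A)PR(s,A_{-1}+P)B=O(1/\mathrm{Re}\,s)$, and $C\lambda R(\lambda,A)$ changes by $CR(\lambda,A)P\lambda R(\lambda,A+P)\to0$. The facts recalled above give the rest.
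\end{proof}

\begin{theorem}\label{haase}\cite{Haa}
If $A$ generates a $C_0$-group on a Hilbert space, then $A=iS+P$, where $P$ is bounded and $S$ is self-adjoint for an equivalent inner product.
\end{theorem}

\begin{definition}
Let $\emptyset\ne E\subset\mathbb Z$. An operator on a Hilbert space is $E$-diagonal if it equals $i\sum_{m\in E}m\Pi_m$, where, for an equivalent inner product, the $\Pi_m$ are orthogonal projections with sum $I$. The set of bounded perturbations of such operators is denoted by $\mathcal G(E)$. We call $E$ a frequency set of $A$ if $A\in\mathcal G(E)$ with all $\Pi_m\neq0$. We call $E$ sparse if (\ref{sparse}) holds.
\end{definition}

Every group generator on a Hilbert space has a frequency set: replace $S$ in Theorem \ref{haase} by its integer part. Multiplicities play no role. We put
$$
\kappa(r)=\sup_{\xi\in\mathbb R}\sum_{m\in E,\ |m-\xi|\le r}\frac1{\jb{m-\xi}},\qquad
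\delta(E)=\limsup_{R\to\infty}\ \sup_{a\in\mathbb R}\frac{\#(E\cap[a,a+R))}{R}.
$$
The function $\kappa\geq1$ is nondecreasing, and it is bounded exactly when $E$ is sparse.

\begin{lemma}\label{kappa}
We have $\kappa(r)\ge2\delta(E)\log(1+r)$. Moreover, for each integer $j\ge0$,
\begin{equation}\label{conv}
\sum_{\zeta\in E}\frac{\kappa(|\xi-\zeta|)^j}{\jb{\xi-\zeta}\jb{\zeta-\eta}}
\le M\frac{\kappa(|\xi-\eta|)^{j+1}}{\jb{\xi-\eta}},\qquad \xi,\eta\in E .
\end{equation}
\end{lemma}
\begin{proof}
Integrating the sum which defines $\kappa(r)$ over $\xi\in[a-r,a+R+r]$ gives $(R+2r)\kappa(r)\ge2\log(1+r)\,\#(E\cap[a,a+R))$, and the first claim follows.

Comparison with an integral shows that
$$\kappa(r')\le\kappa(r)\big(3+2\log(\jb{r'}/\jb r)\big),\qquad r'\ge r.$$
Let $r=|\xi-\eta|$. Since $\jb r\le\jb{\xi-\zeta}+\jb{\zeta-\eta}$, the terms with $|\xi-\zeta|\le2r$ contribute at most $2\kappa(3r)^{j+1}/\jb r\le M\kappa(r)^{j+1}/\jb r$. In the other terms $\jb{\zeta-\eta}\ge\jb{\xi-\zeta}/2$, so their sum is at most
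$$4\kappa(r)^j\sum_{l>2r}\big(3+2\log(\jb l/\jb r)\big)^j\jb l^{-2}\le M\kappa(r)^j/\jb r .$$
This proves (\ref{conv}).
\end{proof}

\section{Main Results}

We begin with necessary conditions for $d(A,A')\le n$, which are obtained by sampling. Fix an integer $N\ge2$. For $S\in L(X)$ and bounded operators $b$ into $X$ and $c$ from $X$, let $\beta(S,b)$ and $\gamma(S,c)$ be the norms of
$$(v_j)_{0\le j<N}\mapsto\sum_{j<N}S^jbv_j\qquad\mbox{and}\qquad x\mapsto(cS^jx)_{0\le j<N},$$
where sequences carry the $\ell^p$ norm. The next lemma uses the Rademacher--Menshov splitting of a triangle, familiar from triangular truncation \cite{KP}.

\begin{lemma}\label{step}
Let $S'=S+b_0c_0$ and $\theta=1+\lceil\log_2N\rceil\,\beta(S,b_0)\gamma(S',c_0)$. Then, for all $b$ and $c$,
$$\gamma(S',c)\le\theta\,\gamma(S,c),\qquad\beta(S,b)\le\theta\,\beta(S',b).$$
\end{lemma}
\begin{proof}
For any $S,b,c$, the map
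\begin{equation}\label{tri}
(v_l)_{l<N}\mapsto\Big(\sum_{l<j}cS^{j-1-l}bv_l\Big)_{j<N}
\end{equation}
has norm at most $\lceil\log_2N\rceil\beta(S,b)\gamma(S,c)$. To see this, sort the pairs $l<j$ by the highest binary digit in which they differ. For a fixed digit, $l$ and $j$ lie in the left and right halves of a dyadic interval of fixed length. If the right half starts at $m$, then $cS^{j-1-l}b=(cS^{j-m})(S^{m-1-l}b)$. Hence each digit contributes a block diagonal operator of norm at most $\beta(S,b)\gamma(S,c)$.

The first inequality now follows from
$$cS'^jx=cS^jx+\sum_{l<j}cS^{j-1-l}b_0\,(c_0S'^lx).$$
For the second one, write
$$\sum_jS^jbv_j=\sum_jS'^jbv_j-\sum_lS^lb_0w_l,\qquad w_l=\sum_{l<j<N}c_0S'^{j-1-l}bv_j .$$
After reversing the order of the indices, $v\mapsto w$ is the map (\ref{tri}) for $S',b,c_0$.
\end{proof}

\begin{theorem}\label{log}
Let $A,A'$ generate $T,T'$, and suppose that $d(A,A')\le n$, where $n\ge1$.

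(i) For each $x\in D(A')$ there is $M$ such that
$$\|T(1/N)x-x\|\le MN^{-1/p}(\log N)^{n-1},\qquad N=2,3,\dots$$

(ii) There is $M$ such that, whenever $\xi,\eta\in\mathbb R$, $x\in X$ and $f\in X^*$ satisfy $T'(t)x=e^{i\eta t}x$ and $f\circ T(t)=e^{i\xi t}f$ for all $t\geq0$, we have
$$|f(x)|\le M\,\frac{(\log(2+|\xi-\eta|))^{n-1}}{\jb{\xi-\eta}}\,\|f\|\,\|x\|.$$
\end{theorem}
\begin{proof}
Take a chain of $n$ loops with semigroups $T=T_0,\dots,T_n=T'$. Put $h=1/N$ and $S_j=T_j(h)$. By (\ref{closed}), $S_j=S_{j-1}+b_jc_j$, where $b_j=\Phi_j(h)$ and $c_j=\Psi_j'(h)$ belong to the $j$th loop. The composition laws for input and output maps give
$$\beta(S_{j-1},b_j)=\|\Phi_j(1)\|,\qquad\gamma(S_j,c_j)=\|\Psi'_j(1)\|,$$
and these numbers do not depend on $N$. Apply Lemma \ref{step} $j-1$ times to $b_j$ and $n-j$ times to $c_j$. We obtain
\begin{equation}\label{sum}
S_n-S_0=\sum_{j=1}^nb_jc_j,\qquad\beta(S_0,b_j)\gamma(S_n,c_j)\le M(\log N)^{n-1}.
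\end{equation}

(i) We have $\|x-S_nx\|\le M/N$ and
$$x=\frac1N\sum_{l<N}S_n^lx+\sum_{l<N}\frac{N-1-l}{N}S_n^l(x-S_nx).$$
H\"older's inequality gives $\|c_jx\|\le MN^{-1/p}\gamma(S_n,c_j)$. Since $\|b_j\|\le\beta(S_0,b_j)$, the claim follows from (\ref{sum}).

(ii) We may assume that $r=|\xi-\eta|\ge1$. Take $N=\lfloor r\rfloor+1$, so that $|e^{ih\eta}-e^{ih\xi}|\ge1/3$. As $x$ is an eigenvector, $\|c_jx\|\le N^{-1/p}\gamma(S_n,c_j)\|x\|$. Testing $\beta$ on the sequences $(e^{-ilh\xi}v)_l$ gives $\|f\circ b_j\|\le N^{1/p-1}\beta(S_0,b_j)\|f\|$. Now apply (\ref{sum}) to $f((S_n-S_0)x)=(e^{ih\eta}-e^{ih\xi})f(x)$.
\end{proof}

Next we show that these logarithms occur. For $1<p<\infty$ let $Hg(x)=\frac1\pi\,\mathrm{p.v.}\int\frac{g(y)}{x-y}\,dy$ be the Hilbert transform on $L^p(\mathbb R)$. Say that $g\in L^p(\mathbb R)$ has {\it type} $(j;a_+,a_-)$ if
$$g(\pm x)=q_\pm(\log x)+g_0(\pm x)\qquad\mbox{for small }x>0,$$
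where $g_0$ is $\frac12$-H\"older continuous near $0$ and $q_\pm$ are polynomials of degree at most $j$ whose coefficients of degree $j$ are $a_\pm$. We need a classical computation with Cauchy integrals, cf.\ \cite{Ga}.

\begin{lemma}\label{hilb}
If $g$ has type $(j;a_+,a_-)$, then $Hg$ has type $(j+1;a,a)$ with $a=(a_+-a_-)/(\pi(j+1))$.
\end{lemma}
\begin{proof}
The operator $H$ preserves local H\"older continuity by Privalov's theorem, and it anticommutes with reflection. So it suffices to treat $g(x)=1_{(0,1)}(x)q_+(\log x)$. Choose a polynomial $q$ with $q(w+2\pi i)-q(w)=q_+(w)$. Its degree is at most $j+1$, with corresponding coefficient $a_+/(2\pi i(j+1))$. Let $\mathcal C(z)=\frac1{2\pi i}\int\frac{g(y)}{y-z}\,dy$ and take $0<\arg z<2\pi$. By the Plemelj formulas, $\mathcal C(z)+q(\log z)$ has no jump across $(0,1)$, so it is holomorphic in $0<|z|<1$. It is $O(|\mathrm{Im}\,z|^{-1/2})$ because $g\in L^2$. Integration over small circles therefore shows that the singularity at $0$ is removable. Finally, $iHg$ is the sum of the upper and lower boundary values of $\mathcal C$.
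\end{proof}

Graphs below are undirected and carry the path metric $\rho$. Countable graphs may be finite.

\begin{theorem}\label{banach}
(i) If $p=1$, then any two generators in the same feedback class have distance at most one.

(ii) Let $1<p<\infty$, let $A=-d/dx$ on $L^p(\mathbb R)$, and let $k\in\mathbb C\setminus\{0,-1\}$. Let $J$ be multiplication by $1+k1_{(0,\infty)}$, and put $W=JH$ and $A_j=W^jAW^{-j}$. Then consecutive $A_j$ are joined by scalar regular loops, and
$$d(A_j,A_l)=|j-l|,\qquad j,l\in\mathbb Z .$$

(iii) For $1<p<\infty$, every countable connected graph embeds isometrically in the feedback class of $-d/dx$ on $L^p(\mathbb R,\ell^p)$.
\end{theorem}
\begin{proof}
(i) By Lemma \ref{merge} and induction, it is enough to know that admissible triples are well-posed when $p=1$ (cf.\ \cite[Chapter 10]{St}). Here is the argument. The operators $B_\lambda=\lambda R(\lambda,A_{-1})B$ stay bounded in $L(U,X)$ as $\lambda\to+\infty$. For smooth $u$ with $u(0)=0$ and a fixed large $\lambda_0$, the function $z(t)=\Phi(t)u-R(\lambda_0,A_{-1})Bu(t)$ is continuous in $D(A)$, and
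$$C\lambda R(\lambda,A)z(t)=C\int_0^tT(t-s)B_\lambda u(s)\,ds-CR(\lambda_0,A)B_\lambda u(t).$$
By admissibility of $C$, the right side has norm at most $M\|u\|_{L^1(0,1)}$ in $L^1(0,1)$. Letting $\lambda\to\infty$ gives the same bound for $Cz$, which is well-posedness.

(ii) Here $T(t)g=g(\cdot-t)$. The maps
$$(\Phi(t)u)(x)=1_{(0,t)}(x)u(t-x),\qquad(\Psi(t)g)(s)=kg(-s),\qquad F=0$$
form a scalar regular loop, and $T(t)+\Phi(t)\Psi(t)=JT(t)J^{-1}$. As $H$ commutes with $T$, this loop leads from $A$ to $A_1$. Conjugation by $W^j$ gives a loop from $A_j$ to $A_{j+1}$. Since $d$ is invariant under simultaneous conjugation, it remains to prove $d(A,A_n)\ge n$ for $n\ge1$.

Let $\varphi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$, and put $g_n=W^nH^{-1}\varphi\in D(A_n)$. Then $g_1=J\varphi$ has type $(0;1+k,1)$. By Lemma \ref{hilb} and induction, $g_n$ has type $(n-1;(1+k)a_n,a_n)$, where $a_n=(k/\pi)^{n-1}/(n-1)!$. Hence, as $h\downarrow0$,
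$$g_n(x)-g_n(x-h)=(ka_n+o(1))(\log h)^{n-1}\qquad\mbox{uniformly for }h/3<x<2h/3.$$
It follows that
\begin{equation}\label{low}
\|T(h)g_n-g_n\|\ge M^{-1}h^{1/p}|\log h|^{n-1}
\end{equation}
for small $h$. For $n=1$ this shows that $g_1\notin D(A)$. For $n\ge2$ it excludes $d(A,A_n)\le n-1$, by Theorem \ref{log}(i).

(iii) We use Fr\'echet's embedding by distance functions. Let $(v_l)_{l\geq1}$ run through all vertices, fix a vertex $o$, and put $f_l(w)=\rho(v_l,w)-\rho(v_l,o)$. Assign to $w$ the $\ell^p$-direct sum $\mathbb A_w=\bigoplus_lA_{f_l(w)}$. It has finitely many different summands, since $|f_l(w)|\le\rho(o,w)$. For adjacent $w,w'$, a direct sum of loops from (ii), reversed loops and zero loops leads from $\mathbb A_w$ to $\mathbb A_{w'}$. Now let $\rho(w,w')=n\geq1$ and choose $l$ with $v_l=w$. Then $f_l(w')=f_l(w)+n$, so $W^{f_l(w)}g_n$, placed in the $l$th coordinate, belongs to $D(\mathbb A_{w'})$. As before, (\ref{low}) gives $d(\mathbb A_w,\mathbb A_{w'})\ge n$.
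\end{proof}

\begin{remark}
In (ii) the gain $k$ may be arbitrarily small, while the competing loops may have any size and any Banach signal space. If $p=2$ and $|1+k|=1$, then all the $A_j$ are skew-adjoint. We stress that $d$ compares operators on the given space, as perturbation theorems do, and not their similarity classes.
\end{remark}

In the remainder of the paper we work in the Hilbert setting. For a thin set $E$, the logarithm in Theorem \ref{log} has to be replaced by $\kappa$. This requires information on the intermediate generators of an arbitrary chain. The first step of the next proof is an instance of zero-class admissibility, cf.\ \cite{JPP}.

\begin{lemma}\label{class}
If $\delta(E)=0$ and $A\in\mathcal G(E)$, then $\mathcal F(A)\subset\mathcal G(E)$.
\end{lemma}
\begin{proof}
By induction and Lemma \ref{bounded}, it suffices to consider one loop from an $E$-diagonal $A$ to $A'$. We use the inner product in which the $\Pi_m$ are orthogonal. Testing on eigenvectors and on exponential inputs gives
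\begin{equation}\label{blocks}
\|C\Pi_m\|\le\|\Psi(1)\|,\qquad\|\Pi_mB\|\le\|\Phi(1)\|.
\end{equation}

We first show that $A'$ generates a group. Choose $\chi\in L^2(\mathbb R)$ with $|\chi|\ge1$ on $[0,1]$ and with Fourier transform supported in $[-\frac12,\frac12]$. Let $t>0$, let $x$ be a finite sum of eigenvectors, and put $I_j=E\cap[j/t,(j+1)/t)$ and $x_j=\sum_{m\in I_j}\Pi_mx$. The functions $s\mapsto\chi(s/t)CT(s)x_j$ with $j$ of a given parity are orthogonal in $L^2(\mathbb R,U)$, and $\|CT(s)x_j\|^2\le M\#I_j\,\|x_j\|^2$. Therefore
$$\|\Psi(t)\|^2\le Mt\sup_j\#I_j\to0\qquad(t\downarrow0).$$
By (\ref{closed}), $\|T'(t)-T(t)\|<1$ for small $t$. As $T(t)$ is unitary, $T'(t)$ is invertible.

Write $A'=iS+P$ as in Theorem \ref{haase}. Fix a large $\sigma>0$, let $s=\sigma+i\xi$, and suppose that $r=\mathrm{dist}(\xi,E)\ge1$. By (\ref{blocks}), the squared norms of $CR(s,A)$ and $R(s,A_{-1})B$ are at most $M\sum_{m\in E}|s-im|^{-2}\le M/r$. Thus (\ref{res}) gives $\|R(s,A')\|\le M/r$. If $\xi$ lies in the spectrum of $S$, approximate eigenvectors give $1\le M(\sigma+\|P\|)\|R(s,A')\|$. So the spectrum of $S$ stays at bounded distance from $E$. Moving each spectral point to a nearest point of $E$ changes $S$ by a bounded operator, whence $A'\in\mathcal G(E)$.
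\end{proof}

\begin{lemma}\label{proj}
Let $A,A'$ be $E$-diagonal with projections $\Pi_m,\Pi'_m$. If $d(A,A')\le n$, where $n\ge1$, then
$$\|\Pi_\xi\Pi'_\eta\|\le M\frac{\kappa(|\xi-\eta|)^{n-1}}{\jb{\xi-\eta}},\qquad\xi,\eta\in E.$$
\end{lemma}
\begin{proof}
Theorem \ref{log}(ii) gives this estimate with $\log(2+r)$ in place of $\kappa(r)$. That settles the case $n=1$ and, by Lemma \ref{kappa}, the case $\delta(E)>0$. If $\delta(E)=0$, Lemmas \ref{class} and \ref{bounded} allow us to assume that every generator in the chain is $E$-diagonal. Let $\Pi''_m$ be the projections of the last but one. Then $\Pi_\xi\Pi'_\eta=\sum_{\zeta\in E}(\Pi_\xi\Pi''_\zeta)(\Pi''_\zeta\Pi'_\eta)$, and the claim follows from (\ref{conv}) by induction on $n$.
\end{proof}

To construct loops we solve a commutator equation, as in Friedrichs' method of similar operators \cite{Fr}. The inner product is denoted by $(\cdot,\cdot)$.

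\begin{lemma}\label{cascade}
Let $A$ be $E$-diagonal, with orthonormal eigenvectors $e_m\in\Pi_mX$, $m\in E$. Let $E',E''\subset E$ be disjoint, and let $(b_\xi)_{\xi\in E'}$ and $(c_\eta)_{\eta\in E''}$ be bounded families in a Hilbert space $U$. Define
$$Qx=\sum_{\xi\in E'}\sum_{\eta\in E''}\frac{(c_\eta,b_\xi)}{i(\eta-\xi)}(x,e_\eta)e_\xi,\quad
Bu=\sum_{\xi\in E'}(u,b_\xi)e_\xi,\quad Cx=\sum_{\eta\in E''}(x,e_\eta)c_\eta .$$
Then $Q^2=0$ and $\|Q\|\le\pi\sup\|b_\xi\|\sup\|c_\eta\|$. For every $k\in\mathbb C$, $(A,B,kC,0)$ is a regular loop from $A$ to $(I+kQ)A(I+kQ)^{-1}$.
\end{lemma}
\begin{proof}
The norm bound is Hilbert's inequality for $U$-valued sequences. Parseval's identity on $(0,2\pi)$ shows that $B$ and $C$ are admissible. Since $E'\cap E''=\emptyset$, we have $QT(t)Q=0$, and $G=0$ solves (\ref{transfer}). We thus have a regular loop with $F=0$. For $k=1$, $\xi\in E'$ and $\eta\in E''$,
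$$(\Phi(t)\Psi(t)e_\eta,e_\xi)=(c_\eta,b_\xi)\int_0^te^{i\xi(t-s)}e^{i\eta s}\,ds=(Qe_\eta,e_\xi)(e^{i\eta t}-e^{i\xi t}).$$
Hence $\Phi(t)\Psi(t)=QT(t)-T(t)Q$, and the closed-loop semigroup for the gain $k$ is $(I+kQ)T(t)(I-kQ)$.
\end{proof}

A {\it ladder} of length $n\ge1$ and weight $\mu>0$ consists of nonempty finite subsets $Z_0=\{\xi\},Z_1,\dots,Z_n=\{\eta\}$ of $E$, each lying strictly to the right of the preceding one or each strictly to the left, such that
$$\sum_{\zeta\in Z_j}\frac1{|\zeta-\xi|}\ge\mu\quad(0<j<n),\qquad\kappa(|\xi-\eta|)\le3n\mu .$$
For $\zeta_j\in Z_j$, the differences $\zeta_j-\zeta_{j-1}$ have a common sign and $|\zeta_j-\zeta_{j-1}|\le|\zeta_j-\xi|$. Consequently
\begin{equation}\label{path}
\Big|\sum_{\zeta_0\in Z_0,\dots,\zeta_n\in Z_n}\ \prod_{j=1}^n\frac1{i(\zeta_j-\zeta_{j-1})}\Big|\ge\frac{\mu^{n-1}}{|\xi-\eta|}.
\end{equation}

\begin{lemma}\label{ladder}
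If $E$ is not sparse, then it contains ladders of any given length and arbitrarily large weight which avoid any given finite set.
\end{lemma}
\begin{proof}
For large $r$, choose a centre at which the sum defining $\kappa(r)$ exceeds $\kappa(r)-1$. Discard the given finite set, and keep the points on the side of the centre which contributes more. Since $\kappa(r)\to\infty$, they contribute at least $\kappa(r)/3+2$. Let $\xi$ be the nearest of them to the centre and $\eta$ the farthest, so that $|\xi-\eta|\le r$. For the remaining points $\zeta$, the numbers $1/|\zeta-\xi|$ are at most $1$ and have sum at least $\kappa(r)/3$. If $n\geq2$ and $r$ is large, these points can be cut into $n-1$ consecutive groups, each with sum at least $\mu=\kappa(r)/(3n)$. If $n=1$, discard them.
\end{proof}

We can now state the dichotomy. An admissible observation operator $\Delta C$ for $A$ is said to {\it survive} a loop from $A$ to $A'$ if $\Delta C_\Lambda^A$ is defined on $D(A')$ and is admissible for $A'$.

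\begin{theorem}\label{main}
In the Hilbert setting, let $A$ generate a $C_0$-group and let $E$ be a frequency set of $A$. If $E$ is sparse, then:

(a) every admissible triple $(A',B,C)$ with $A'\in\mathcal F(A)$ is regular;

(b) every admissible observation operator for $A$ survives every loop from $A$;

(c) any two members of $\mathcal F(A)$ have distance at most one.

\noindent If $E$ is not sparse, then:

(a$'$) some admissible triple $(A,B,C)$ with scalar input and output is not well-posed;

(b$'$) there are scalar regular loops $(A,B,kC,0)$, $k\in\mathbb C$, and a scalar admissible observation operator which survives for no $k\ne0$;

(c$'$) for every $n\ge2$, some chain of $n$ scalar regular loops leads from $A$ to a generator at distance exactly $n$;

(d$'$) every countable connected graph embeds isometrically in $\mathcal F(A)$, with its edges realized by regular loops.
\end{theorem}
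\begin{proof}
By Lemma \ref{bounded} we may assume that $A=i\sum m\Pi_m$ with nonzero orthogonal projections $\Pi_m$. Choose unit vectors $e_m\in\Pi_mX$.

{\it (a)--(c).} By Lemma \ref{kappa}, $\delta(E)=0$, so $\mathcal F(A)\subset\mathcal G(E)$. In (a) we may therefore assume that $A'$ is $E$-diagonal, with projections $\Pi'_m$. By (\ref{blocks}) and (\ref{sparse}), the series
$$G(s)=\sum_{m\in E}\frac{C\Pi'_mB}{s-im}$$
converges absolutely and is bounded on $\mathrm{Re}\,s\ge1$. It solves (\ref{transfer}), and $\|G(\lambda)\|\to0$ as $\lambda\to+\infty$ by dominated convergence. This proves (a), and (c) follows from Lemma \ref{merge} by induction.

The transfer function of a loop from $A$ thus converges in norm to its feedthrough $D$. As $(I-G(\lambda))^{-1}$ is bounded, $I-D$ is invertible. For such a loop, \cite[Theorem 3.6]{MP} states that $\Delta C$ survives whenever $(A,B,\Delta C)$ is regular. Hence (a) implies (b).

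From now on $E$ is not sparse. For $a\in\ell^\infty(E)$ let $C_ax=\sum a_m(x,e_m)$. This operator is admissible by Parseval's identity.

{\it (a$'$).} Let $Bu=u\sum_{m\in E}e_m$, which is admissible for the same reason. The transfer functions of $(A,B,C_a)$ satisfy
$$G(s)-G(z)=\sum_{m\in E}a_m\Big(\frac1{s-im}-\frac1{z-im}\Big),$$
and $G'$ is bounded on $\mathrm{Re}\,s\ge1$. If the triple is well-posed, $G$ is therefore bounded on this half-plane. Suppose that this is so for every $a$. By uniform boundedness, $\sum_m|(s-im)^{-1}-(z-im)^{-1}|\le M$ for $\mathrm{Re}\,s,\mathrm{Re}\,z\ge1$. Letting $z\to+\infty$ and using Fatou's lemma, we get (\ref{sparse}), a contradiction.

{\it (b$'$).} Choose disjoint ladders $Z^l$ of length $2$, with initial points $\xi_l$ and weights $\mu_l\to\infty$. Apply Lemma \ref{cascade} with $E'=\bigcup_lZ_1^l$, $E''=\{\xi_l:l\geq1\}$, $U=\mathbb C$ and all coefficients equal to $1$. The vectors $(I+kQ)e_{\xi_l}$ form a bounded sequence of closed-loop eigenvectors with imaginary eigenvalues. Let $a\in\ell^\infty(E')$, so that $C_ae_{\xi_l}=0$. If $C_a$ survives for some $k\ne0$, then the numbers
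$$\phi_l(a)=(C_a)^A_\Lambda Qe_{\xi_l}$$
exist and are bounded in $l$. Suppose that this happens for every $a\in\ell^\infty(E')$. Each $\phi_l$ is then a pointwise limit of a sequence of bounded functionals, hence bounded, and $\sup_l\|\phi_l\|<\infty$ by uniform boundedness. But $|\phi_l(1_{Z_1^l})|\ge\mu_l$.

{\it (c$'$).} Choose disjoint ladders $Z^l$ of length $n$, with end points $\xi_l,\eta_l$ and weights $\mu_l\to\infty$. Put $E_j=\bigcup_lZ^l_j$. Given $a=(a^1,\dots,a^n)$ with $a^j\in\ell^\infty(E_j)$, let $Q_j$ be the operator of Lemma \ref{cascade} for $E'=E_{j-1}$, $E''=E_j$, $b_\xi=1$ and $c_\eta=a^j_\eta$. Put $V_0=I$ and $V_j=(I+Q_1)\cdots(I+Q_j)$. Conjugating the loop of that lemma by $V_{j-1}$, we see that the generators $V_jAV_j^{-1}$ form a chain of $n$ scalar regular loops.

Each $Q_j$ lowers the level by exactly one, so $(V_ne_{\eta_l},e_{\xi_l})=(Q_1\cdots Q_ne_{\eta_l},e_{\xi_l})$. Thus
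$$\psi_l(a)=|\xi_l-\eta_l|\,\mu_l^{2-n}\,(V_ne_{\eta_l},e_{\xi_l})$$
is a bounded $n$-linear form. Taking $a^j=1_{Z_j^l}$ and using (\ref{path}), we find that $\|\psi_l\|\ge\mu_l$. By the uniform boundedness principle for multilinear forms, there is $a$ with $\sup_l|\psi_l(a)|=\infty$. The operator $V_nAV_n^{-1}$ is $E$-diagonal with projections $V_n\Pi_mV_n^{-1}$. If its distance from $A$ were at most $n-1$, Lemma \ref{proj} would give
$$|\psi_l(a)|\le M\mu_l^{2-n}\kappa(|\xi_l-\eta_l|)^{n-2}\le M(3n)^{n-2},$$
which is impossible.

{\it (d$'$).} To each ordered pair $(u,v)$ of distinct vertices assign a sequence of ladders of length $\rho(u,v)$ whose weights tend to infinity. By Lemma \ref{ladder}, these countably many ladders can be chosen mutually disjoint. Let $Z$ be one of them, assigned to $(u,v)$, and let $n=\rho(u,v)$. On the span $X_Z$ of the $e_m$ with $m\in\bigcup_jZ_j$, let $Q^Z_j$ be the operator of Lemma \ref{cascade} for $E'=Z_{j-1}$, $E''=Z_j$ and coefficients $1$. Put
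$$V_0^Z=I,\qquad V_j^Z=(I+Q_1^Z)\cdots(I+Q_j^Z),\qquad f_Z(w)=\min\{\rho(u,w),n\}.$$
Fix a vertex $o$. For each vertex $w$ define
$$V_w=\bigoplus_Z\big(V^Z_{f_Z(o)}\big)^{-1}V^Z_{f_Z(w)},$$
extended by the identity on the orthogonal complement of the $X_Z$. Each block is a product of at most $\rho(o,w)$ factors $I\pm Q_j^Z$, so $\|V_w^{\pm1}\|\le(1+\pi)^{\rho(o,w)}$. Hence $A_w=V_wAV_w^{-1}$ is $E$-diagonal, and $A_o=A$.

If $w,w'$ are adjacent, then $V_w^{-1}V_{w'}=I+Q$, where $Q=\bigoplus_Z\varepsilon_ZQ^Z_{j(Z)}$ for suitable indices $j(Z)$ and $\varepsilon_Z\in\{0,1,-1\}$. This $Q$ is covered by Lemma \ref{cascade}: take a space $U$ with orthonormal basis $(u_Z)$, and put $b_\xi=u_Z$ on $Z_{j(Z)-1}$ and $c_\eta=\varepsilon_Zu_Z$ on $Z_{j(Z)}$. Conjugation by $V_w$ gives a regular loop from $A_w$ to $A_{w'}$. Therefore $d(A_u,A_v)\le\rho(u,v)$ for all $u,v$.

For the converse let $n=\rho(u,v)\geq1$, and let $Z$ be assigned to $(u,v)$, with end points $\xi,\eta$ and weight $\mu$. On $X_Z$ we have $V_u^{-1}V_v=V_n^Z$. By (\ref{path}),
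$$\|(V_u\Pi_\xi V_u^{-1})(V_v\Pi_\eta V_v^{-1})\|\ge\frac{|(V_n^Ze_\eta,e_\xi)|}{\|V_u^{-1}\|\,\|V_v\|}\ge\frac{\mu^{n-1}}{M|\xi-\eta|},$$
with $M$ independent of $Z$. For $n=1$ this shows that $A_u\ne A_v$. For $n\ge2$, the inequality $d(A_u,A_v)\le n-1$ would give $\mu^{n-1}\le M(3n\mu)^{n-2}$ by Lemma \ref{proj}, and this fails as $\mu\to\infty$.
\end{proof}

\begin{remark}
For groups in the Hilbert setting, (\ref{sparse}) is thus exactly the condition under which the regularity assumptions on the additional triples in \cite[Theorems 3.2, 3.6 and 3.11]{MP} always follow from admissibility. Part (a) also extends the result of \cite{GL} mentioned in the introduction. It needs no collocation, no gap condition and no bound on the multiplicities or on the number of channels, and by (a$'$) its hypothesis cannot be weakened. We do not claim a dichotomy for semigroups which are not groups.
\end{remark}

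\begin{example}
Consider the Euler--Bernoulli beam
$$w_{tt}+w_{xxxx}=0,\qquad w(0,t)=w_x(0,t)=w_{xx}(1,t)=w_{xxx}(1,t)=0,$$
in its energy space. The generator is skew-adjoint with eigenvalues $\pm i\omega_j$, where $\omega_j=\pi^2(j-\frac12)^2+o(1)$. An interval of length $r\ge1$ contains $O(\sqrt r)$ frequencies, and summation over dyadic intervals gives (\ref{sparse}). Hence every admissible triple is regular, and this remains true after any number of loops. In particular, the well-posedness and regularity statements in \cite[Examples 3.9 and 3.10]{MP} follow from admissibility alone.
\end{example}

\begin{example}
Consider $w_{tt}=\Delta w$ with Dirichlet conditions on a bounded domain $\Omega$, with state space $L^2(\Omega)\times H^{-1}(\Omega)$. For fixed $0\ne\varphi\in C_c^\infty(\Omega)$ and $\omega\ge1$, we have $\|(\Delta+\omega^2)(e^{i\omega x_1}\varphi)\|_{L^2}\le M\omega$. So the frequencies have bounded gaps, and (\ref{sparse}) fails. Statements (a$'$)--(d$'$) therefore hold on every bounded domain, including an interval. The loops which we have constructed need not be local boundary conditions.
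\end{example}

\begin{example}
For $w_t=-i\Delta w$ the answer depends on the geometry. On the sphere $S^2$ the frequencies $j(j+1)$ form a sparse set, so (a)--(c) hold although the multiplicities are unbounded. On the square $(0,\pi)^2$ with Dirichlet conditions, the frequencies $j^2+l^2$ include all primes congruent to $1$ modulo $4$. The reciprocals of these primes have a divergent sum, so (a$'$)--(d$'$) hold.
\end{example}

\end{document}
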